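# A Simpler Proof That Finding the Simplest Correct Ensemble of Decision Bireducts is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision bireduct $(X,B)$ represents a rule-based classifier which uses the attributes in $B$ and is valid on the objects in $X$. An ensemble of bireducts is correct if each object belongs to more than half of its sets $X$. Ślęzak and Stawicki showed that it is NP-hard to find the simplest correct ensemble, where the sorted cardinalities of attribute subsets are compared lexicographically. Their reduction encodes a dominating set as one bireduct, decomposes it, and balances the vote with repeated dummy classifiers. We give a direct proof which needs none of these steps. An exact cover by $k$ triples, $k$ odd, becomes an ensemble of $k$ single-attribute bireducts in which every object receives exactly $(k+1)/2$ valid votes. Our tables have two decision classes and many-valued conditional attributes. The proof applies whether or not ensembles may contain repetitions.

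**Keywords:** Rough sets · Decision bireducts · Classifier ensembles · Majority voting · Exact cover · NP-hardness

## 1 Introduction

Voting allows several inaccurate classifiers to form an accurate model. Such a model is easier to read when its members are few and small, so it is natural to ask for the simplest ensemble that fits the training data. Questions of this kind tend to be computationally hard. Nock [6] proved this for decision committees, and Komusiewicz et al. [5] gave algorithms and lower bounds for ensembles of decision trees.

In rough set theory, the members of an ensemble can be described by decision bireducts [7, 9], which record both the attributes that a classifier reads and the objects that it gets right. Ślęzak and Stawicki [8] formulated the problem of finding the simplest correct ensemble of bireducts and showed that it is NP-hard. Theirs is the only earlier proof known to us. It encodes a graph as a table with one object per vertex and one exceptional object. A minimal dominating set of size $n$ gives a bireduct, which is split into $n$ single-attribute bireducts. These may lose the vote on the vertex objects, so $n-1$ copies of a constant "dummy" classifier are added.

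We design the table so that the vote needs no such repair. Each element to be covered is represented by two *twin* objects with opposite decisions. An attribute which covers the element classifies both twins validly. Any other attribute must fail on one twin, but we may choose which. Once these failures are divided evenly, a single covering attribute wins the vote for both twins. Thus there is only one kind of bireduct to verify and one vote count to make.

From [8] we keep the idea of assigning a single-attribute bireduct to each member of a cover. Reductions from exact cover by triples were used for decision trees by Hyafil and Rivest [3], and for a problem on majority voting by Baharav et al. [1]. Pairs of oppositely labeled examples, and the fact that two majorities intersect, are standard devices. Our contribution is to replace the dummy classifiers by an even division of errors between twins. The only external result that we use is the NP-completeness of exact cover by triples.

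Sections 2–4 recall bireducts, correct ensembles and the simplicity order, all as in [8]. Section 5 contains the proof and compares it with the original one. Section 6 closes the paper.

## 2 Decision Bireducts

A *decision table* $\mathbb{A}=(U,A\cup\{d\})$ consists of a finite set $U$ of objects, a finite set $A$ of conditional attributes, and a decision $d\notin A$. Attributes and the decision are functions on $U$. For $B\subseteq A$ and $X\subseteq U$, we write $B\Rightarrow_X d$ if any two objects of $X$ with different decisions differ on some attribute in $B$. The table is *consistent* if $A\Rightarrow_U d$.

**Definition 1.** A pair $(X,B)$ is a *decision bireduct* if:

1. $B\Rightarrow_X d$ holds;
2. it fails whenever $B$ is replaced by a proper subset;
3. it fails whenever $X$ is replaced by a proper superset within $U$.

## 3 Bireduct Ensembles

An *ensemble* is a finite list $\mathcal{B}=(X_1,B_1),\dots,(X_m,B_m)$ of decision bireducts. We say that it *uses* the attributes in $B_1\cup\dots\cup B_m$. Its $i$-th member casts a valid vote on the objects in $X_i$.

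**Definition 2.** The ensemble $\mathcal{B}$ is *correct* if every $u\in U$ belongs to $X_i$ for more than $m/2$ indices $i$.

Every consistent table has a correct ensemble, for example the single bireduct $(U,B)$, where $B$ is inclusion-minimal with $B\Rightarrow_U d$.

## 4 Ensemble Simplicity

Ensembles are compared by their largest attribute subsets first.

**Definition 3.** The *profile* of $\mathcal{B}$ is the sequence $|B_1|,\dots,|B_m|$, sorted in non-increasing order and followed by $-1$. An ensemble is *simpler* than another if its profile is lexicographically smaller.

Equivalently, one compares lexicographically the vectors $(n_{|A|},\dots,n_0)$, where $n_j$ counts the members with $j$ attributes. This is a well-order on $\mathbb{N}^{|A|+1}$. Hence every consistent table has a simplest correct ensemble, and all its simplest correct ensembles share one profile.

## 5 Main Result

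**Definition 4.** The *Simplest Correct Decision Bireduct Ensemble Problem* (SCDBEP) asks, given a decision table, for a correct ensemble with the lexicographically least profile.

**Theorem 1 (Ślęzak and Stawicki [8]).** *SCDBEP is NP-hard.*

We reduce from *Exact Cover by 3-Sets*: given a set $W$ of $3k$ elements and a family $\mathcal{F}$ of its three-element subsets, decide whether some $k$ members of $\mathcal{F}$ cover $W$. Such $k$ triples necessarily partition $W$. This problem is NP-complete [2, problem SP2], as it contains Karp's three-dimensional matching [4]. Figure 1 shows how the reduction treats one element of $W$.

| object | $a_{T_1}$ | $a_{T_2}$ | $a_{T_3}$ | $d$ | in $X_1$ | in $X_2$ | in $X_3$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $(w,0)$ | $0$ | $w$ | $w$ | $0$ | yes | yes | no |
| $(w,1)$ | $1$ | $w$ | $w$ | $1$ | yes | no | yes |

**Fig. 1.** The twins of an element $w\in T_1$, for an exact cover $T_1,T_2,T_3$. Each twin receives two valid votes out of three.

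*Proof.* We may assume that $k=2t+1$ is odd, since adding three new elements and the triple they form does not change the answer. We may also assume that $\bigcup\mathcal{F}=W$, as otherwise the answer is negative. With $0,1\notin W$, let $U=W\times\{0,1\}$ and $A=\{a_T:T\in\mathcal{F}\}$, where

$$
d(w,s)=s,\qquad a_T(w,s)=\begin{cases}s&\text{if } w\in T,\\ w&\text{if } w\notin T.\end{cases}
$$

This table is built in polynomial time. For two objects with different decisions we have

$$
a_T(w,0)=a_T(w',1)\iff w=w'\notin T. \tag{1}
$$

In particular, the table is consistent. We claim that *an exact cover exists if and only if a simplest correct ensemble consists of exactly $k$ single-attribute bireducts.* One call to SCDBEP then decides the instance.

($\Leftarrow$) Take any correct ensemble and any $w\in W$. Two strict majorities intersect, so some member $(X_i,B_i)$ has both $(w,0)$ and $(w,1)$ in $X_i$. By (1), $B_i$ contains an attribute $a_T$ with $w\in T$. Thus the triples whose attributes are used cover $W$. Consequently, every correct ensemble uses at least $k$ attributes, and one which uses at most $k$ yields an exact cover.

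($\Rightarrow$) Let $T_1,\dots,T_k$ be an exact cover. Form $X_1,\dots,X_k$ as follows. For each $w\in W$, put both twins into the set $X_i$ for which $w\in T_i$. Put $(w,0)$ into $t$ of the other $2t$ sets, and $(w,1)$ into the remaining $t$.

Each $X_i$ now contains both twins for $w\in T_i$ and exactly one twin for $w\notin T_i$. By (1), the pair $(X_i,\{a_{T_i}\})$ satisfies conditions 1 and 3 of Definition 1. It satisfies condition 2 because both decisions occur in $X_i$. Every object lies in $t+1>k/2$ of the sets, so these $k$ bireducts form a correct ensemble.

Its profile is $k$ ones followed by $-1$. A smaller profile has no entry above $1$ and fewer than $k$ ones. A simpler ensemble would therefore use fewer than $k$ attributes and, as shown above, could not be correct. Hence every simplest correct ensemble consists of $k$ single-attribute bireducts. $\square$

Figure 2 lists what has to be handled in each of the two proofs.

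| | Proof in [8] | Present proof |
|---|---|---|
| Intermediate bireduct to decompose | yes | no |
| Members for a cover of size $k$ | $k$ single-attribute and $k-1$ dummy | $k$ single-attribute |
| Kinds of bireducts to verify | two | one |
| Vote counts | two (vertex objects, exceptional object) | one, equal for all objects |

**Fig. 2.** Ingredients of the two reductions.

The printed proof in [8] is also short, but it leaves to the reader the bireduct conditions, the vote counts, and the converse step that recovers a dominating set from an arbitrary optimal ensemble. The proof above includes the counterparts of all three. The price of our construction is the parity assumption on $k$ and the use of many-valued attributes. Theorem 1 places no restriction on value sets, but for hardness on tables with binary attributes one should keep the encoding of [8]. Its converse step follows from the same intersection of majorities, applied to the exceptional object and a vertex object.

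## 6 Conclusions

We proved the NP-hardness of SCDBEP by turning an exact cover directly into an ensemble, with one bireduct per triple. Twin objects serve both directions of the proof: they force the attributes of a correct ensemble to form a cover, and they let the errors of a cover cancel.

The bireducts that we construct are pairwise distinct and have nonempty attribute subsets, while the lower bound holds for all correct ensembles. The proof therefore remains valid if repeated members or dummy classifiers are forbidden, whereas the construction in [8] uses both. It also applies if one minimizes $\sum_i|B_i|$ or $|\bigcup_i B_i|$ instead of the profile, because on our tables either minimum equals $k$ precisely when an exact cover exists.
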